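# A Sharp Smoothness Threshold for Locally Robust Estimation with a Choice Probability First Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

Locally robust GMM with cross fitting generally needs a first step that converges faster than $n^{-1/4}$. For a function of $d$ variables with Hölder smoothness $s$, this means $s/d>1/2$. This paper finds how far the requirement can be lowered by changing only the first step. We consider a binary choice probability and regressors with a positive density of the same smoothness. The probability enters the moments through a known function that is smooth in the probability and merely bounded in the regressors. The first step may be randomized and may use each observation's own outcome, but it may not depend on the moments. When

$$s/d>(\sqrt{89}-5)/16\approx 0.277,$$

one first step makes all such locally robust moments asymptotically equivalent to those that use the true probability. Below this value, every first step loses root-$n$ consistency at some fixed distribution and moment function, and the best exponent for the remainder is $4s(s+d)/[d(3s+2d)]$. The threshold is strictly above the value $1/4$ that applies when the estimator can be designed for the parameter.

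**Keywords:** Local robustness, cross fitting, own observation bias, conditional choice probabilities, lower bounds.

**JEL classification:** C13; C14; C25.

## 1 Introduction

Estimators of discrete games and other structural models often begin with a conditional choice probability. Chernozhukov, Escanciano, Ichimura, and Newey (2016; CEIN henceforth) protect the second step from errors in that probability by adding an adjustment term to the moments. Their theory for the resulting locally robust estimator uses cross fitting and a first step that converges faster than $n^{-1/4}$. They remark that this rate may be more than is needed. This paper determines what is needed, for moments like those of their static game example.

We leave the locally robust estimator as it is and vary only the fitted probabilities. These must be computed once, from choices and regressors, before the instruments and structural model are specified. Without such a restriction, an unrelated estimator of the parameter could be encoded in the fitted values. We treat binary choices and moments that depend on the probability through a known function of it and the regressors. That function is smooth in the probability, and its dependence on the regressors can be arbitrary and bounded.

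Suppose that the probability and the positive regressor density have Hölder smoothness $s$ on $[0,1]^d$, and let $\sigma=s/d$. With cross fitting, the worst case bias is at least of order $n^{-2\sigma/(1+2\sigma)}$, which is negligible only for $\sigma>1/2$. Define

$$r^*(\sigma)=\frac{4\sigma(1+\sigma)}{2+3\sigma},\qquad \sigma^*=\frac{\sqrt{89}-5}{16}. \tag{1.1}$$

The function $r^*$ is increasing and $r^*(\sigma^*)=1/2$. For $\sigma>\sigma^*$ we construct a randomized first step whose effect on every such moment is $o_p(n^{-1/2})$. For $\sigma<\sigma^*$ we show that every exponent below $r^*(\sigma)$ is attainable and that no larger one is.

The improvement comes from letting each fitted value depend on its own outcome, which is what cross fitting is meant to prevent. The right amount of this dependence cancels the second order bias of all the moments at once. It also makes the fitted values noisy, and the noise creates a new bias. That bias can be cancelled using observations with two very close neighbors, while one close neighbor is not enough. The scarcity of such triples determines $\sigma^*$.

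This paper is related to several lines of work. Balakrishnan, Kennedy, and Wasserman (2023) and Jin and Syrgkanis (2025) show that second order remainders are unavoidable when only first step convergence rates are known. Under smoothness conditions, estimators designed for a given functional can reach $\sigma>1/4$; see Bickel and Ritov (1988), Birgé and Massart (1995), and Robins et al. (2008, 2009). Newey and Robins (2018) and McGrath and Mukherjee (2022) reach that range with first order estimators of bilinear functionals, using two first steps fit on separate samples.

The idea of using own observation terms to cancel a bias goes back at least to Jones and Sheather (1991). Closest to our construction is Cattaneo and Jansson (2022). They study the locally robust kernel estimator of the average density, whose own observation and nonlinearity biases can offset each other. That is a single quadratic functional, while here one set of fitted values must serve all smooth nonlinear moments. Bickel and Ritov (2003), Ritov et al. (2014), and Han (2021) ask when one estimator can be plugged into many functionals without an adjustment term.

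The contributions of this paper are a first step that takes the locally robust estimator below $\sigma=1/2$ for this whole class of moments, and a matching lower bound over all first steps. The construction is meant to locate the limit, and we make no claim about its small sample performance.

Section 2 describes the moments and first steps. Section 3 gives the construction and Section 4 its asymptotic theory. Section 5 gives the lower bound. Proofs are in the Appendix.

## 2 Locally Robust Moments and General First Steps

The data $z_1,\dots,z_n$ are i.i.d. Each observation includes a choice $y\in\{0,1\}$ and regressors $x\in\mathcal X=[0,1]^d$. Let $\gamma_0(x)=\Pr(y=1|x)$. For $s>0$, let $C^s$ be the functions on $\mathcal X$ whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$, with the usual norm $\|\cdot\|_s$.

ASSUMPTION 1: *$x$ has a density $f\in C^s$, $\gamma_0\in C^s$, and $f>0$ and $0<\gamma_0<1$ on $\mathcal X$.*

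Let $u$ denote a possible value of $\gamma_0(x)$. We consider moment functions

$$m(z,\beta,u)=m_0(z,\beta)+H(x,\beta,u),\qquad E[m(z,\beta_0,\gamma_0(x))]=0. \tag{2.1}$$

By Newey (1994), the adjustment term is $H_u(x,\beta,u)(y-u)$, where the subscript denotes a derivative. The locally robust moment function is therefore

$$g(z,\beta,u)=m(z,\beta,u)+H_u(x,\beta,u)(y-u).$$

It involves no unknown function other than the choice probability.

An example is the game of Bajari et al. (2010), treated in Section 8.1 of CEIN, with two players and two actions. There a moment is an instrument times the difference between a player's choice and her best response to the rival's choice probability. This has the form (2.1), with $y$ the rival's choice.

We work with one component of $H$ at a time and write $H(x,u)=H(x,\beta_0,u)$.

ASSUMPTION 2: *$H(x,u)$ is measurable in $x$ and infinitely differentiable in $u$, and $\partial^jH/\partial u^j$ is bounded on $\mathcal X\times[0,1]$ for each $j\ge0$.*

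DEFINITION 1: *A first step is a sequence of measurable rules giving fitted values $(\hat\gamma_1,\dots,\hat\gamma_n)\in[0,1]^n$ as a function of $(x_i,y_i)_{i\le n}$ and an independent randomization.*

A first step may depend on $s$ and $d$, but not on the moment function. The definition includes full sample, cross fit, and leave one out versions of any estimator of a probability.

The sample moments are $\hat g(\beta)=n^{-1}\sum_i g(z_i,\beta,\hat\gamma_i)$. Let

$$G_y(x,u)=H(x,u)+H_u(x,u)(y-u),\qquad\text{so that}\qquad \partial_uG_y(x,u)=H_{uu}(x,u)(y-u).$$

The effect of the first step on $\hat g(\beta_0)$ is

$$R_n(H)=\frac1n\sum_{i=1}^n\{G_{y_i}(x_i,\hat\gamma_i)-G_{y_i}(x_i,\gamma_0(x_i))\}.$$

The key step in the theory of CEIN, their equation (9.1), is $R_n(H)=o_p(n^{-1/2})$.

To see the limitation of cross fitting, take $H=u^2$. If no $\hat\gamma_i$ uses its own outcome $y_i$, then

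$$E[R_n(H)]=-\frac1n\sum_{i=1}^nE[\{\hat\gamma_i-\gamma_0(x_i)\}^2].$$

The bias is minus the mean square error of the first step. By Stone (1982), that error is at least of order $n^{-2\sigma/(1+2\sigma)}$ in the worst case over a Hölder ball. A smaller bias requires using $y_i$.

## 3 Constructing the First Step

Divide the sample into halves. We describe the fitted values for one half, and those for the other are obtained by exchanging roles. Divide the other half into three parts $I_0,I_1,I_2$ of nearly equal size.

From $I_0$ form preliminary estimators $p:\mathcal X\to[0,1]$ and $\hat f$ such that, with probability approaching one,

$$\|p-\gamma_0\|_\infty+\|\hat f-f\|_\infty\le\epsilon\log n,\qquad \|p\|_s\le\log n,\qquad \epsilon=n^{-\sigma/(1+2\sigma)}. \tag{3.1}$$

Piecewise polynomial projection estimators of $f$ and $f\gamma_0$ have the standard uniform rate $(\log n/n)^{\sigma/(1+2\sigma)}$. We obtain (3.1) by taking $p$ closest to their ratio, in supremum norm, in the compact set $\{0\le p\le1,\ \|p\|_s\le\log n\}$.

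Throughout this Section we condition on $I_0$, suppose that (3.1) holds, and take $n$ large. Then $p$, $1-p$, and $\hat f$ are bounded away from zero. We write $a_n\lesssim b_n$ if $|a_n|\le Cb_n(\log n)^C$ for a constant $C$ that does not depend on $n$, $x$, or the data.

Let $K$ be a bounded function supported on $[0,1]^d$ such that

$$\int K(t)P(t)dt=P(0)\ \text{ for polynomials $P$ of degree less than $s$},\qquad \kappa=\int|K|<2.$$

To obtain one, start with the uniform density on $[0,a]^d$ and add the polynomial on $[0,1]^d$, of degree less than $s$, that corrects its moments. The correction tends to zero with $a$.

For $h\le1/2$ set $K_h(x,x')=h^{-d}K(O_x(x'-x)/h)$. Here $O_x$ is diagonal, with entry $1$ where the coordinate of $x$ is at most $1/2$ and $-1$ elsewhere. Then $K_h(x,\cdot)$ is supported in $\mathcal X$, and Taylor's theorem gives

$$\Big|\int K_h(x,x')\varphi(x')dx'-\varphi(x)\Big|\le Ch^s\|\varphi\|_s. \tag{3.2}$$

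### 3.1 Using the Own Observation

Let $e=\gamma_0-p$. The leading bias of $G_y(x,p)$ is $-H_{uu}e^2/2$. Moving the fitted value from $p$ to $p+v_y$ changes $G_y$ by about $H_{uu}(y-p)v_y$. We therefore look for a small $v_y$ such that $(y-p)v_y$ has mean close to $e^2/2$. This requirement does not involve $H$.

Fix $0<\nu\le\sigma/(1+2\sigma)$. Let $h_j=2^{-j}n^{-(1-2\nu)/d}$, and let $J$ be the largest integer with $nh_J^d\ge1$. For $l=1,2$ define

$$\hat e_j^{\,l}(x)=\frac1{|I_l|}\sum_{i\in I_l}K_{h_j}(x,x_i)\frac{y_i-p(x_i)}{\hat f(x_i)},\qquad \hat D_j^l=\hat e_j^{\,l}-\hat e_{j-1}^{\,l}.$$

Superscripts on these statistics label the subsample. Set

$$\hat B=-\hat e_0^{\,1}\hat e_0^{\,2}+\sum_{j,k\ge1,\ j+k\le J}\hat D_j^1\hat D_k^2,\qquad v_y=\hat e_0^{\,1}+\frac{\hat B}{2(y-p)}.$$

The restriction $j+k\le J$ is a hyperbolic truncation of the kind used by Robins et al. (2008). The linearized result of the move is

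$$T_y(x)=G_y(x,p)+\partial_uG_y(x,p)\,v_y .$$

LEMMA 1: *Suppose that Assumptions 1 and 2 hold. i) Always $v_y(x)\lesssim n^2$. For each $x$, with conditional probability at least $1-n^{-10}$, $v_y(x)\lesssim n^{-\nu}$ for $y=0,1$. ii) The integral*

$$\int\{\gamma_0T_1+(1-\gamma_0)T_0-H(x,\gamma_0)\}f\,dx$$

*has conditional mean $\lesssim n^{-2\sigma(1-\nu)}+\epsilon^3$ and conditional variance $o(1/n)$.*

If $\sigma>1/4$ and $\nu$ is small, the mean in ii) is $o(n^{-1/2})$. By i), $T_y(x)$ also converges in mean square to $G_y(x,\gamma_0(x))$. The sample average of $T_{y_i}(x_i)$ is thus a root-$n$ consistent estimator of $E[H(x,\gamma_0(x))]$. It is a second order estimator that uses $H_{uu}$. The remaining task is to reproduce it through fitted values alone.

### 3.2 Removing the Cost of the Move

The difference between $G_y(x,p+v_y)$ and $T_y$ is of order $v_y^2$, which is too large to ignore. A signed combination of fitted values removes it.

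Fix $0<\eta<\nu/2$ and an integer $q\ge1/\eta$. Let $\delta=n^{-\eta}$ and $u_j=p+j\delta$ for $j=0,\dots,q$. Let $L_0,\dots,L_q$ be the Lagrange polynomials for the nodes $0,\dots,q$, and put

$$\mu_j(v)=\tfrac12L_j(0)+\tfrac v\delta L_j'(0)-\tfrac12L_j(2v/\delta).$$

Some of these weights may be negative, so they cannot yet be used as probabilities. We add positive weights whose effects at $y=0$ and $y=1$ cancel. Set $\omega_{0j}=1-p$ for $j=1,\dots,q$, and let $\omega_{11},\dots,\omega_{1q}$ solve

$$\sum_{y=0}^1\sum_{j=1}^q\omega_{yj}\int_0^j(y-p-\delta t)t^k\,dt=0,\qquad k=0,\dots,q-1. \tag{3.3}$$

Write $\Omega_y=\sum_{j=1}^q\omega_{yj}\{G_y(x,u_j)-G_y(x,p)\}$.

LEMMA 2: *Under Assumptions 1 and 2 the following hold uniformly in $x$. i) For $|v|\le\delta$, $\mu_j(v)=O(v^2/\delta^2)$, $\sum_j\mu_j(v)=0$, and*

$$\tfrac12G_y(x,p)+\tfrac12G_y(x,p+2v)+\sum_{j=0}^q\mu_j(v)G_y(x,u_j)=G_y(x,p)+\partial_uG_y(x,p)v+O(1/n).$$

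*ii) Equation (3.3) has a unique solution, $\omega_{1j}=p+O(\delta)$, $\Omega_1=O(\delta)$, and $\Omega_0+\Omega_1=O(1/n)$.*

The outcomes $y=1$ and $y=0$ occur with the unknown probabilities $\gamma_0$ and $1-\gamma_0$. To use the cancellation in ii), we need statistics $S_0,S_1$ that are bounded below by a positive constant and make $\gamma_0S_1$ and $(1-\gamma_0)S_0$ nearly equal in mean.

Define a bandwidth $b$ by $nb^d=n^{-\nu+2\eta}$. It is so small that most observations have no neighbor within it. Let $K_b^+$ and $K_b^-$ be the positive and negative parts of $K_b$, and set

$$X_1^l(x)=\frac1{\kappa|I_l|}\sum_{i\in I_l}\frac1{\hat f(x_i)}\Big\{K_b^+(x,x_i)\frac{1-y_i}{1-p(x_i)}+K_b^-(x,x_i)\frac{y_i}{p(x_i)}\Big\}.$$

Define $X_0^l$ by exchanging $K_b^+$ and $K_b^-$. With $c_0=2/\kappa-1>0$, let

$$S_1=\frac{c_0+X_1^1X_1^2}{p},\qquad S_0=\frac{c_0+X_0^1X_0^2}{1-p}.$$

The products vanish unless $x$ has two very close neighbors.

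LEMMA 3: *Suppose that Assumption 1 holds. i) Always $c_0\le S_y(x)\le Cn^4$. For each $x$, with conditional probability at least $1-n^{-10}$, $S_y(x)\lesssim n^{2\nu-4\eta}$ for $y=0,1$. ii) If $w$ is determined by $I_0$ and $|w|\le1$, then*

$$\int w\{\gamma_0S_1-(1-\gamma_0)S_0\}dx$$

*has conditional mean $\lesssim b^s+\epsilon^2$ and conditional variance $O(n^{\nu-1})$.*

We can now give the first step. Let $M=n^{-2\nu+3\eta}$, write $[u]$ for the point mass at $u$, and define

$$\Lambda_y(x)=\tfrac12[p]+\tfrac12[p+2v_y]+\sum_{j=0}^q\mu_j(v_y)[u_j]+MS_y\sum_{j=1}^q\omega_{yj}([u_j]-[p]). \tag{3.4}$$

Draw $\hat\gamma_i$ from $\Lambda_{y_i}(x_i)$, independently across $i$ given the data. If (3.4) is undefined, or is not a probability distribution on $[0,1]\cap[p-q\delta,p+q\delta]$, set $\hat\gamma_i=p(x_i)$. Nothing in this rule depends on $H$.

## 4 Asymptotic Theory

There are two main biases. Truncation in Lemma 1 leaves $n^{-2\sigma(1-\nu)}$. The positive weights in (3.4) leave $M\delta b^s$, which is about $n^{-2\nu-\sigma(1+\nu)}$ for small $\eta$. They balance at

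$$\nu=\frac{\sigma}{2+3\sigma},\qquad\text{where}\qquad 2\sigma(1-\nu)=2\nu+\sigma(1+\nu)=r^*(\sigma). \tag{4.1}$$

THEOREM 4: *Let $r\le1/2$ and $r<r^*(\sigma)$. There is a first step, depending only on $s$, $d$, and $r$, such that for every distribution satisfying Assumption 1 and every $H$ satisfying Assumption 2,*

$$R_n(H)=o_p(n^{-r}),\qquad \max_{i\le n}|\hat\gamma_i-\gamma_0(x_i)|\overset{p}{\longrightarrow}0.$$

*In particular, $r=1/2$ is allowed when $\sigma>\sigma^*$.*

The limiting distribution in Theorem 19 of CEIN now follows. Let $\hat\beta$ minimize $\hat g(\beta)'\hat W\hat g(\beta)$. Let $\Sigma$ be the variance of $g(z,\beta_0,\gamma_0(x))$ and let $\Gamma=E[\partial_\beta g(z,\beta_0,\gamma_0(x))]$, both assumed finite.

COROLLARY 5: *Suppose that Assumptions 1 and 2 hold with $\sigma>\sigma^*$, and use the first step of Theorem 4 with $r=1/2$. Suppose that $\beta_0$ is interior, $\hat\beta\overset{p}{\to}\beta_0$, $\hat W\overset{p}{\to}W$, and $\Gamma'W\Gamma$ is nonsingular. Suppose also that, for $\|\beta-\beta_0\|+|u-\gamma_0(x)|$ below some positive constant, $g$ is differentiable in $\beta$ and*

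$$\|\partial_\beta g(z,\beta,u)-\partial_\beta g(z,\beta_0,\gamma_0(x))\|\le c(z)\{\|\beta-\beta_0\|+|u-\gamma_0(x)|\},\qquad E[c(z)]<\infty.$$

*Then*

$$\sqrt n(\hat\beta-\beta_0)\overset{d}{\longrightarrow}N\big(0,(\Gamma'W\Gamma)^{-1}\Gamma'W\Sigma W\Gamma(\Gamma'W\Gamma)^{-1}\big).$$

## 5 A Lower Bound for All First Steps

The balance in (4.1) is not special to our construction. It is forced by the moments

$$H_k(x,u)=A_k(x)(u-\tfrac12)^k,\qquad k=2,3.$$

Let $\theta_i=2y_i-1$ and $v_i=\hat\gamma_i-1/2$. For $H_k$ we have $G_{y_i}(x_i,\hat\gamma_i)=A_k(x_i)w_{ki}$, where

$$w_{2i}=\theta_iv_i-v_i^2,\qquad w_{3i}=v_i^2(\tfrac32\theta_i-2v_i).$$

Because $|v_i|\le1/2$,

$$|w_{2i}|\le\tfrac32|v_i|,\qquad \tfrac12v_i^2\le\theta_iw_{3i}\le1. \tag{5.1}$$

These inequalities work against each other. The quadratic moment must register small oscillations of $\gamma_0$ about which the data say little. By the first inequality, it can do so only if the $v_i$ are fairly large. By the second, $w_{3i}$ always has the sign of $\theta_i$. It is therefore correlated with much finer oscillations of $\gamma_0$, which an instrument can pick up. One close neighbor can neutralize the evidence that $y_i$ gives about a fine oscillation, but two are needed to reverse it.

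The next result makes this precise at one sample size. Its prior uses random bumps, as in Robins et al. (2009). The functional is drawn together with the distribution, as in Han (2021).

LEMMA 6: *Suppose that $r^*(\sigma)<r<\min\{1/2,\,3r^*(\sigma)/2\}$. Let $x$ be uniform and fix a cube $\mathcal C\subset\mathcal X$. For each large $n$ there is a random triple of functions $(\varphi,A_2,A_3)$, vanishing outside $\mathcal C$, with $|A_k|\le1$ and $\|\varphi\|_s\le C/\log n$, that has the following property. If $\gamma_0=1/2+\varphi$ on $\mathcal C$, and $\gamma_0$ outside $\mathcal C$ is independent of the triple, then*

$$\Pr\big(\max\{|R_n(H_2)|,|R_n(H_3)|\}>n^{-r}\big)\ge\tfrac1{12}-o(1).$$

*The probability is over the functions and the data. The $o(1)$ term is uniform over first steps and over $\gamma_0$ outside $\mathcal C$.*

Combining these priors across sample sizes, in the spirit of Ritov and Bickel (1990), gives a distribution and a moment function that do not change with $n$.

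THEOREM 7: *Suppose that $\sigma<\sigma^*$ and $r>r^*(\sigma)$. For every first step there are $\gamma_0\in C^s$ with $1/4\le\gamma_0\le3/4$, and measurable $A_2,A_3$ bounded in absolute value by one, such that for uniform $x$ and $H=H_2+H_3$,*

$$\limsup_{n\to\infty}\Pr(|R_n(H)|>n^{-r})\ge\tfrac1{25}.$$

*Consequently, every first step has a distribution and a moment function $m=H(x,u)-\beta$, satisfying Assumptions 1 and 2, at which the locally robust estimator is not root-$n$ consistent.*

When $1/4<\sigma<\sigma^*$, each of these parameters has a root-$n$ consistent estimator, as noted after Lemma 1. No first step lets the locally robust estimator attain that rate for all of them.

Theorem 7 concerns the whole class in Assumption 2. It does not rule out better rates for smoother instruments or within a particular structural model. We also leave open whether root-$n$ consistency is possible at $\sigma=\sigma^*$ itself.

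## 6 APPENDIX

We first give two elementary results. Let $E_0$ and $\mathrm{Var}_0$ be conditional on $I_0$. Call $X(x)=|I_l|^{-1}\sum_{i\in I_l}\xi(x,z_i)$ a local average at bandwidth $h$ if $\xi$ is determined by $I_0$ and

$$|\xi(x,z_i)|\le Ch^{-d}1(|x_i-x|_\infty\le h).$$

LEMMA A1: *Let $X$ and $X'$ be local averages, one over $I_1$ and one over $I_2$, at bandwidths $h\ge h'$. If $w$ is determined by $I_0$ and $|w|\le1$, then $\mathrm{Var}_0(\int wX\,dx)\le C/n$ and*

$$\mathrm{Var}_0\Big(\int wXX'dx\Big)\le C\,\frac{\|E_0X\|_\infty^2+\|E_0X'\|_\infty^2}{n}+\frac{C}{n^2h^d}.$$

Proof: The first integral is an average of bounded i.i.d. terms. The second is a two sample U-statistic with kernel $\int w(x)\xi(x,z)\xi'(x,z')dx$. This kernel is bounded by $Ch^{-d}$ and vanishes unless the two regressors are within $2h$. Its second moment is therefore at most $Ch^{-d}$. Its conditional means given one argument are bounded by $C\|E_0X'\|_\infty$ and $C\|E_0X\|_\infty$. The Hoeffding decomposition gives the result. *Q.E.D.*

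LEMMA A2: *Let $W$ be a finite linear combination of independent $\pm1$ variables whose means lie in $[-1/2,1/2]$. Then $\Pr(W\ge E[W])\ge1/12$ and $\Pr(W\le E[W])\ge1/12$.*

Proof: Let $Z=W-E[W]$. The case $Z=0$ is trivial, so normalize $E[Z^2]=1$. Each nonzero summand has kurtosis at most $7/3$, so $E[Z^4]\le3$. Hölder's inequality gives $E|Z|\ge3^{-1/2}$. Also $E|Z|/2=E[Z1(Z>0)]\le\Pr(Z>0)^{1/2}$. The same argument applies to $-Z$. *Q.E.D.*

**Proof of Lemma 1:** For all $j\ge0$ let $e_j(x)=\int K_{h_j}(x,x')e(x')dx'$, and for $j\ge1$ let $D_j=e_j-e_{j-1}$. By (3.1) and (3.2), uniformly in $j$,

$$e_j\lesssim\epsilon,\qquad e_j-e\lesssim h_j^s,\qquad D_j\lesssim h_j^s,\qquad E_0\hat e_j^{\,l}-e_j\lesssim\epsilon^2.$$

For $j\le J$, the summands of $\hat e_j^{\,l}(x)$ have absolute value and variance at most $Ch_j^{-d}\le Cn$. This gives the first bound in i).

Since $nh_j^d\ge1$, Bernstein's inequality and a union bound show that, with probability at least $1-n^{-10}$, for all $j\le J$ and both $l$,

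$$\hat e_j^{\,l}(x)\lesssim\epsilon+(nh_j^d)^{-1/2}\lesssim n^{-\nu}2^{jd/2}.$$

Here we used $\epsilon\le n^{-\nu}$. Because $2^{Jd}\le n^{2\nu}$ and $J=O(\log n)$, it follows that $\hat B\lesssim n^{-2\nu}2^{Jd/2}\le n^{-\nu}$. This proves i).

For ii), note that

$$\gamma_0T_1+(1-\gamma_0)T_0=H(x,p)+H_u(x,p)e+\tfrac12H_{uu}(x,p)(2e\,\hat e_0^{\,1}+\hat B).$$

Since $e-e_0=\sum_{j\ge1}D_j$, we have $e^2=2ee_0-(e_0)^2+\sum_{j,k\ge1}D_jD_k$. Independence of $I_1$ and $I_2$ then gives

$$E_0[2e\,\hat e_0^{\,1}+\hat B]-e^2\lesssim\epsilon^3+\sum_{j+k>J}(h_jh_k)^s\lesssim\epsilon^3+(h_0h_J)^s\lesssim\epsilon^3+n^{-2\sigma(1-\nu)}.$$

A second order Taylor expansion of $H(x,\gamma_0)$ about $p$ gives the bound on the mean.

For the variance, apply Lemma A1 term by term. The linear term has a weight $\lesssim\epsilon$, so its variance is $\lesssim\epsilon^2/n$. Each of the $O(\log^2n)$ products in $\hat B$ has factors with means $\lesssim\epsilon$. One factor has index at most $J/2$, so the larger bandwidth satisfies $h^{-d}\le n^{1-\nu}$. The total variance is $\lesssim(\epsilon^2+n^{-\nu})/n$, and hence $o(1/n)$. *Q.E.D.*

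**Proof of Lemma 2:** Taylor expansion of $L_j$ at zero gives the bound on $\mu_j$, and $\sum_jL_j=1$ gives $\sum_j\mu_j=0$. By Lagrange interpolation, the identity in i) is exact when $G_y(x,\cdot)$ is replaced by a polynomial of degree at most $q$. Apply this to its Taylor polynomial at $p$. The weights are bounded and all points are within $q\delta$ of $p$, so the error is $O(\delta^{q+1})=O(1/n)$.

At $\delta=0$, the matrix multiplying $(\omega_{1j})$ in (3.3) has entries $(1-p)j^{k+1}/(k+1)$. It is a rescaled Vandermonde matrix, and the solution is $\omega_{1j}=p$. Since $1-p$ is bounded away from zero, for small $\delta$ the solution is unique and equals $p+O(\delta)$. Finally,

$$\Omega_y=\delta\sum_{j=1}^q\omega_{yj}\int_0^j(y-p-\delta t)H_{uu}(x,p+\delta t)\,dt=O(\delta).$$

On $[0,q]$, $H_{uu}(x,p+\delta t)$ is within $O(\delta^q)$ of a polynomial in $t$ of degree $q-1$. Hence (3.3) gives $\Omega_0+\Omega_1=O(\delta^{q+1})$. *Q.E.D.*

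**Proof of Lemma 3:** We have $0\le X_y^l\le Cb^{-d}\le Cn^2$, which gives the first part of i). The number of training observations within distance $b$ of $x$ is binomial with bounded mean. It is at most $C\log n$ with probability at least $1-n^{-10}$. In that event $X_y^l\lesssim(nb^d)^{-1}=n^{\nu-2\eta}$, which gives the second part.

For ii), let $P=\gamma_0/p$, $Q=(1-\gamma_0)/(1-p)$, and $\Delta=P-Q=e/[p(1-p)]$. By (3.1), each of $P-1$, $Q-1$, and $\Delta$ is $\lesssim\epsilon$, and $\|\Delta\|_s\lesssim1$. Put $\bar X_y=E_0X_y^l$. Since $\int|K_b(x,x')|dx'=\kappa$, we have $\bar X_y-1\lesssim\epsilon$. Also

$$\bar X_0-\bar X_1=\kappa^{-1}\int K_b(x,x')\Delta(x')\frac{f(x')}{\hat f(x')}dx',$$

so (3.2) gives $\bar X_0-\bar X_1-\Delta/\kappa\lesssim b^s+\epsilon^2$. By independence of $I_1$ and $I_2$,

$$E_0[\gamma_0S_1-(1-\gamma_0)S_0]=c_0\Delta+\Delta(\bar X_1)^2-Q(\bar X_0+\bar X_1)(\bar X_0-\bar X_1).$$

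Up to an error $\lesssim b^s+\epsilon^2$, the right side is $(c_0+1-2/\kappa)\Delta=0$. By Lemma A1 the variance of the integral is at most $C/n+C/(n^2b^d)=O(n^{\nu-1})$. *Q.E.D.*

**Proof of Theorem 4:** If $\sigma>1/3$, replace $s$ by $d/3$. Assumption 1 continues to hold, and $r^*(1/3)=16/27>1/2$. We may therefore assume $\sigma\le1/3$.

Write $r^*=r^*(\sigma)$ and take $\nu$ as in (4.1). Choose $0<\eta<\nu/2$ with $r^*-2\eta(1+\sigma)>r$. The inequalities $8\sigma^2+3\sigma\le2$ and $4\sigma^2+\sigma\le1$ hold for $\sigma\le1/3$. They give, respectively,

$$\epsilon^3\le n^{-r^*},\qquad \epsilon^2\le n^{-\sigma(1+\nu)}\le b^s. \tag{6.1}$$

It suffices to treat one half of the sample, on the event (3.1). By construction, $|\hat\gamma_i-\gamma_0(x_i)|\le q\delta+\epsilon\log n\to0$, which is the second conclusion. Given the training half, the summands of $R_n(H)$ are thus i.i.d. and uniformly $o(1)$. Their average differs from its conditional mean $\bar R$ by $o_p(n^{-1/2})$.

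Call $x$ regular if the high probability bounds of Lemmas 1 i) and 3 i) hold at $x$. At a regular point,

$$v_y=o(\delta),\qquad \mu_j(v_y)\lesssim n^{-2\nu+2\eta}=Mn^{-\eta},\qquad c_0M\le MS_y\lesssim n^{-\eta}.$$

The $\omega_{yj}$ are bounded and bounded away from zero. So for large $n$ the weight $\mu_j+MS_y\omega_{yj}$ on $u_j$ is positive for each $j\ge1$, and the weight on $p$ is $1/2+o(1)$. The total weight is one. Thus (3.4) is used at regular points, and Lemma 2 gives

$$\gamma_0\int G_1d\Lambda_1+(1-\gamma_0)\int G_0d\Lambda_0=\gamma_0T_1+(1-\gamma_0)T_0+M\Omega_1\{\gamma_0S_1-(1-\gamma_0)S_0\}+O(1/n).$$

The irregular points have expected measure at most $2n^{-10}$. On them the actual summand is bounded and the right side above is $\lesssim n^4$. Therefore

$$\begin{aligned}\bar R={}&\int\{\gamma_0T_1+(1-\gamma_0)T_0-H(x,\gamma_0)\}f\,dx\\&+M\int\Omega_1\{\gamma_0S_1-(1-\gamma_0)S_0\}f\,dx+O_p(1/n).\end{aligned}$$

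By Lemma 1, (4.1), and (6.1), the first integral has conditional mean $\lesssim n^{-r^*}$ and variance $o(1/n)$.

The function $\Omega_1$ is determined by $I_0$ and is $O(\delta)$. By Lemma 3 and (6.1), the second term has conditional mean

$$\lesssim M\delta b^s=n^{-r^*+2\eta(1+\sigma)}$$

and variance $O(M^2\delta^2n^{\nu-1})=O(n^{-1-3\nu+4\eta})=o(1/n)$. Chebyshev's inequality gives $\bar R=o_p(n^{-r})$. *Q.E.D.*

**Proof of Corollary 5:** Theorem 4 and the central limit theorem give $\sqrt n\hat g(\beta_0)\overset{d}{\to}N(0,\Sigma)$. The Lipschitz condition, uniform consistency of the fitted values, and the law of large numbers give $\partial_\beta\hat g(\bar\beta)\overset{p}{\to}\Gamma$ whenever $\bar\beta\overset{p}{\to}\beta_0$. A mean value expansion of the first order conditions gives the result. *Q.E.D.*

**Proof of Lemma 6:** Write $r^*=r^*(\sigma)$, take $\nu$ as in (4.1), and choose $\eta>0$ with $r^*+2\eta(1+\sigma)<r$. Constants may depend on $\mathcal C$. No bound below depends on the first step or on $\gamma_0$ outside $\mathcal C$, and we condition on the latter throughout.

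*The prior.* Partition $\mathcal C$ into equal coarse cubes $B$ of side $h$, with $nh^d\asymp n^\nu$. Partition each of these into equal fine cubes $F$ of side $\ell$, with

$$\pi=n\ell^d\asymp n^{-\nu-2\eta}.$$

Let $\psi$ be infinitely differentiable and supported in $(0,1)^d$, with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]^d$. Let $\psi_B$ and $\psi_F$ be its copies rescaled to the cubes. Let $\mathcal D$ be the set where some $\psi_F$ equals one.

Draw independent variables $\tau_F$, uniform on $\{-1,1\}$, and $\zeta_B$, equal to $-1,0,1$ with probabilities $1/4,1/2,1/4$. Put $\chi_B=2\zeta_B^2-1$, $\rho=h^s/\log n$, and $\rho'=\ell^s/\log n$. Define

$$\varphi=\rho\sum_B\zeta_B\psi_B+\rho'\sum_F\tau_F\psi_F,\qquad A_2=1_{\mathcal D}\sum_B\chi_B1_B,\qquad A_3=1_{\mathcal D}\sum_F\tau_F1_F.$$

Then $\|\varphi\|_s\le C/\log n$. Let $t=n^{-2\nu-2\eta}$. From (4.1), $r^*/2>\nu$, and the restrictions on $r$ and $\eta$,

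$$n^\nu\rho\to0,\qquad \rho'=o(\rho),\qquad \rho^3=o(n^{-r}),\qquad n^{-r}=o(\rho^2),\qquad n^{-r}=o(\rho't). \tag{6.2}$$

*Reduction.* Let $W_k=n^{-1}\sum_iA_k(x_i)w_{ki}$. Given the prior draw, the terms $G_{y_i}(x_i,\gamma_0(x_i))$ are i.i.d. and bounded. Hence

$$R_n(H_k)=W_k-\int A_k\varphi^kdx+O_p(n^{-1/2}). \tag{6.3}$$

We have $|\int A_3\varphi^3dx|\le8\rho^3$. For some $c>0$, with probability approaching one,

$$\int A_2\varphi^2dx=\rho^2\sum_B\zeta_B^2\int_{\mathcal D}\psi_B^2\,dx+O(\rho\rho')\ge c\rho^2. \tag{6.4}$$

Let $n_B$ and $n_F$ count the observations in each cube. By the Chernoff bound, the event $\mathcal E=\{\max_Bn_B\le2nh^d\}$ has probability approaching one. We work on $\mathcal E$.

Let $\mathcal S$ be the set of observations with $x_i\in\mathcal D$ that are alone in their fine cube, and put

$$\hat V=n^{-1}\sum_{i\in\mathcal S}v_i^2.$$

Let $N_2$ count the observations that share a fine cube, and let $N_3=\sum_Fn_F^21(n_F\ge3)$. The binomial factorial moments give $E[N_2]\le n\pi$ and $E[N_3]\le2n\pi^2$.

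*The case $\hat V>t$.* Let $\mathcal F_3$ be generated by the data, the randomization, and the $\zeta_B$. Given $\mathcal F_3$, the $\tau_F$ are independent. The likelihood of $\tau_F$ is proportional to

$$\prod_{x_i\in F}(1+\tau_Fa_i),\qquad a_i=\theta_i\rho'\psi_F(x_i)/p_i,$$

where $p_i=1/2+O(\rho)$ is the probability of the observed $y_i$ with the fine bump removed. The conditional mean is $\bar\tau_F=\tanh(\sum_{x_i\in F}\operatorname{artanh}a_i)$. In particular, $|\bar\tau_F|\le Cn_F\rho'$, which tends to zero uniformly on $\mathcal E$.

Consider $x_i\in F\cap\mathcal D$, so that $\psi_F(x_i)=1$. If $n_F=1$, then $\theta_i\bar\tau_F=\rho'/p_i\ge\rho'$. If $F$ contains exactly one other observation $j$, then $\bar\tau_F=(a_i+a_j)/(1+a_ia_j)$ and

$$\theta_i(a_i+a_j)\ge\rho'(1/p_i-1/p_j)\ge-C\rho\rho'.$$

Combining these bounds with (5.1) gives

$$E[W_3|\mathcal F_3]\ge\rho'\{\hat V/2-C\rho N_2/n-CN_3/n\}.$$

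By (6.2), $\rho\pi+\pi^2=o(t)$. So on $\{\hat V>t\}$, apart from an event of probability $o(1)$, this conditional mean is at least $\rho't/4$. By Lemma A2, $W_3$ is at least its conditional mean with conditional probability at least $1/12$. Equations (6.2) and (6.3) then give

$$\Pr(R_n(H_3)>n^{-r},\ \hat V>t)\ge\Pr(\hat V>t)/12-o(1). \tag{6.5}$$

*The case $\hat V\le t$.* Let $\mathcal F_2$ be generated by the data, the randomization, and the $\tau_F$. Given $\mathcal F_2$, the $\chi_B$ are independent, with means $\bar\chi_B=(\mathcal L_B-1)/(\mathcal L_B+1)$. Here

$$\mathcal L_B=\tfrac12\prod_{x_i\in B}(1+\xi_i)+\tfrac12\prod_{x_i\in B}(1-\xi_i),\qquad \xi_i=\theta_i\rho\psi_B(x_i)/p_i',$$

and $p_i'$ is the probability of the observed $y_i$ when $\zeta_B=0$. Since $|\xi_i|\le3\rho$, we have $|\bar\chi_B|\le\cosh(3n_B\rho)-1$, which tends to zero uniformly on $\mathcal E$.

Now condition only on the regressors and the $\tau_F$. When $\zeta_B=0$, the $\xi_i$ are independent with mean zero. Then $\mathcal L_B-1$ is a sum of orthogonal products of the $\xi_i$, of positive even order. Its second moment is at most $\cosh(9n_B\rho^2)-1$. The prior mixture of the outcomes in $B$ has density $(1+\mathcal L_B)/2$ with respect to their distribution at $\zeta_B=0$. Also $\bar\chi_B^2(1+\mathcal L_B)/2\le(\mathcal L_B-1)^2$. Therefore, on $\mathcal E$,

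$$E[\bar\chi_B^2\mid x_1,\dots,x_n,\tau]\le C(n^\nu\rho^2)^2.$$

To bound $E[W_2|\mathcal F_2]$, apply the Cauchy-Schwarz inequality and (5.1) to the observations in $\mathcal S$. At most $N_2$ other observations contribute. They are selected by the regressors alone and have $|w_{2i}|\le1$, so their contribution can be bounded in expectation. This gives

$$|E[W_2|\mathcal F_2]|\le O_p(n^\nu\rho^2)(\hat V^{1/2}+\pi).$$

On $\{\hat V\le t\}$ the right side is $O_p(\rho^2n^{-\eta})$. By Lemma A2, $W_2$ is at most its conditional mean with conditional probability at least $1/12$. Equations (6.2) to (6.4) give

$$\Pr(R_n(H_2)<-n^{-r},\ \hat V\le t)\ge\Pr(\hat V\le t)/12-o(1).$$

Adding this inequality to (6.5) proves the Lemma. *Q.E.D.*

**Proof of Theorem 7:** The conclusion for one $r$ implies it for every larger $r$, so take $r$ as in Lemma 6. Choose disjoint cubes $\mathcal C_1,\mathcal C_2,\dots$ in $\mathcal X$. Choose increasing $n_j$ so large that, for the cube $\mathcal C_j$ and sample size $n_j$, the probability in Lemma 6 is at least $2/25$ and $\|\varphi_j\|_s\le2^{-j-2}$.

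Draw the triples $(\varphi_j,A_{2j},A_{3j})$ independently, and draw further independent uniform signs $\varsigma_{kj}$. Set

$$\gamma_0=\tfrac12+\sum_j\varphi_j,\qquad A_k=\sum_j\varsigma_{kj}A_{kj}.$$

Every realization satisfies the conditions in the Theorem.

Let $H_{kj}=A_{kj}(x)(u-1/2)^k$. Then $R_n(H)=\sum_{k,j}\varsigma_{kj}R_n(H_{kj})$. This sum has finitely many nonzero terms, and the signs are independent of the $R_n(H_{kj})$. For any values of the other signs, at least one sign of the largest term makes the absolute value of the sum at least that of this term. By Lemma 6, over the prior and the data,

$$\Pr(|R_{n_j}(H)|>n_j^{-r})\ge\tfrac1{25}\quad\text{for every }j.$$

The reverse Fatou lemma gives

$$E\Big[\limsup_{j\to\infty}\Pr\big(|R_{n_j}(H)|>n_j^{-r}\mid\gamma_0,H\big)\Big]\ge\tfrac1{25}.$$

Some realization $(\gamma_0,H)$ therefore has the stated property.

For $m=H(x,u)-\beta$, the locally robust estimator satisfies $\hat\beta-\beta_0=R_n(H)+O_p(n^{-1/2})$. Since $r<1/2$, it is not root-$n$ consistent. *Q.E.D.*

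## REFERENCES

Bajari, P., H. Hong, J. Krainer, and D. Nekipelov (2010): "Estimating Static Models of Strategic Interactions," *Journal of Business and Economic Statistics* 28, 469-482.

Balakrishnan, S., E.H. Kennedy, and L. Wasserman (2023): "The Fundamental Limits of Structure-Agnostic Functional Estimation," arXiv:2305.04116.

Bickel, P.J., and Y. Ritov (1988): "Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates," *Sankhyā A* 50, 381-393.

Bickel, P.J., and Y. Ritov (2003): "Nonparametric Estimators Which Can Be 'Plugged-in'," *Annals of Statistics* 31, 1033-1053.

Birgé, L., and P. Massart (1995): "Estimation of Integral Functionals of a Density," *Annals of Statistics* 23, 11-29.

Cattaneo, M.D., and M. Jansson (2022): "Average Density Estimators: Efficiency and Bootstrap Consistency," *Econometric Theory* 38, 1140-1174.

Chernozhukov, V., J.C. Escanciano, H. Ichimura, and W.K. Newey (2016): "Locally Robust Semiparametric Estimation," arXiv:1608.00033, version of July 27, 2016.

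Han, Y. (2021): "On the High Accuracy Limitation of Adaptive Property Estimation," arXiv:2008.11964.

Jin, J., and V. Syrgkanis (2025): "Sharp Structure-Agnostic Lower Bounds for General Linear Functional Estimation," arXiv:2512.17341.

Jones, M.C., and S.J. Sheather (1991): "Using Non-Stochastic Terms to Advantage in Kernel-Based Estimation of Integrated Squared Density Derivatives," *Statistics and Probability Letters* 11, 511-514.

McGrath, S., and R. Mukherjee (2022): "Nuisance Function Tuning and Sample Splitting for Optimally Estimating a Doubly Robust Functional," arXiv:2212.14857.

Newey, W.K. (1994): "The Asymptotic Variance of Semiparametric Estimators," *Econometrica* 62, 1349-1382.

Newey, W.K., and J.M. Robins (2018): "Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation," arXiv:1801.09138.

Ritov, Y., and P.J. Bickel (1990): "Achieving Information Bounds in Non and Semiparametric Models," *Annals of Statistics* 18, 925-938.

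Ritov, Y., P.J. Bickel, A.C. Gamst, and B.J.K. Kleijn (2014): "The Bayesian Analysis of Complex, High-Dimensional Models: Can It Be CODA?" *Statistical Science* 29, 619-639.

Robins, J.M., L. Li, E. Tchetgen, and A. van der Vaart (2008): "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," *IMS Collections* 2, 335-421.

Robins, J.M., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009): "Semiparametric Minimax Rates," *Electronic Journal of Statistics* 3, 1305-1321.

Stone, C.J. (1982): "Optimal Global Rates of Convergence for Nonparametric Regression," *Annals of Statistics* 10, 1040-1053.
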